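\documentclass[11pt,a4paper]{article}
\usepackage[top=3cm,bottom=3cm,left=2cm,right=2cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\TR}{\texttt{TRACE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Infinite joint species distribution models under arbitrary dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Infinite joint species distribution models are meant to describe dependence between species while allowing new species to be discovered. For the \TR{} model of Stolf and Dunson, species richness is known to have a Poisson limit when the species are independent. This article determines what happens for arbitrary correlation matrices. The limit is Poisson if and only if the largest eigenvalue is of smaller order than the number $p$ of species. We give upper and lower total variation bounds that match up to an $O(1/p)$ term, together with the leading constant. We also identify every possible limit of the occurrence matrix as an infinite latent factor model. Without covariates, in all of these limits the number of species found in $n$ samples grows almost surely like a constant times $\exp\{(2\log n)^{1/2}\}$. We find its fluctuation exponent, and a sharp threshold for it to become Poisson again as $n$ grows. For probit factor models with Gaussian loadings, this happens exactly when the loading variance is at most one.
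\end{abstract}

\section{Introduction}

Biodiversity surveys record which species are present in each of $n$ samples. For groups such as fungi, the list of species lengthens as sampling continues, and the species in a sample do not occur independently. To capture both features, \citet{SD} introduced \TR{}, a multivariate probit model for $p$ species with correlation matrix $\Sigma$, whose random intercepts are scaled so that $p$ can be sent to infinity.

Their Theorem 1 shows that the expected number of species in a sample tends to a constant $\gamma$, and that this number is asymptotically Poisson if $\Sigma=I$. Their Theorems 2 and 3 give the limiting means with covariates and for pooled samples, again with a Poisson limit for pooled samples when $\Sigma=I$. Thus the distributional theory stops at the case of independent species. It leaves open which correlation matrices lead to a Poisson law, what the other limits are, and whether an infinite model with dependence exists at all. The rate of species discovery is examined there only numerically.

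To see why dependence is delicate, observe that without covariates the latent Gaussian variables of two species have correlation $\sigma_{jk}/(1+2\log p)$. This vanishes, but at the critical speed for Gaussian extremes. For stationary sequences in this regime, \citet{MY} showed that the usual limit acquires a random shift; the exceedance counts become Poisson with a lognormal mean \citep[Chapter 6]{LLR}. Species have no natural ordering, so we need a theory that assumes no stationarity or other structure.

We provide such a theory in three steps. Theorem \ref{thm:poisson} replaces the hypothesis $\Sigma=I$ by the necessary and sufficient condition $\|\Sigma\|=o(p)$, with sharp error bounds that allow covariates and pooled samples. Theorem \ref{thm:limits} constructs all infinite limits of \TR{} and characterizes convergence to them. Theorem \ref{thm:growth} gives the species accumulation curve of each limit and a phase transition in its fluctuations.

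Much is known about richness in the Indian buffet process \citep{GG} and its extensions \citep{James,GCR,SRD}, where species occur independently given their probabilities. \citet{Eriksson} allows dependence within samples, and studies prediction of unseen species when samples have bounded size. Closest to our first two theorems in method are \citet{AS}. They characterize when the empirical distribution of correlated normal variables converges to the normal law, and describe it through latent factors otherwise. Our use of Hermite expansions follows that line of work, and our Poisson expansions use the semigroup method of \citet{DP}. The compactness statement in Theorem \ref{thm:limits}(i) is a special case of the Dovbysh--Sudakov representation \citep[see][]{Panchenko}, for which we include a short proof.

\section{Limit Theory for the Modeling Framework}

\subsection{Model specification}

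Let $y_{ij}$ indicate the presence of species $j\le p$ in sample $i$, which has covariates $x_i\in\mathbb R^q$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. The \TR{} model is
\begin{gather*}
y_{ij}=\one(\alpha_j+x_i^\top\beta_j+\varepsilon_{ij}>0),\qquad
\alpha_j\sim N(\mu_p,\tau_p^2),\quad \beta_j\sim N_q(\nu,\Psi),\quad \varepsilon_i\sim N_p(0,\Sigma),\\
\tau_p^2=2\log p,\qquad \mu_p=(1+\tau_p^2)^{1/2}\,\Phi^{-1}\{\gamma/(\gamma+p)\},
\end{gather*}
with all the $\alpha_j$, $\beta_j$ and $\varepsilon_i$ independent. We hold $\gamma>0$, $\nu$ and $\Psi$ fixed. The matrix $\Sigma=\Sigma_p=(\sigma_{jk})$ is any $p\times p$ correlation matrix, possibly singular, and $\|\Sigma\|$ is its largest eigenvalue. The model without covariates has $x_i=0$.

For each nonempty $A\subseteq\{1,\dots,n\}$, let $K_{n,A}$ count the species that, among the first $n$ samples, occur in exactly those indexed by $A$. The vector $K_n=(K_{n,A})_A$ encodes the occurrence matrix up to column order and empty columns. Overall richness is $p_n^*=\sum_AK_{n,A}$. Sample-specific richness $n_{i+}=\sum_jy_{ij}$ is the case $n=1$ with covariate $x_i$.

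The mean of $K_n$ does not involve $\Sigma$. Let $\Pi_{n,p}$ be the law of a vector of independent Poisson variables with this mean, and put
\[
\lambda_{n,p}=E(p_n^*),\qquad
\lambda_n=\gamma e^{-1/2}E\exp\Big\{\max_{i\le n}(x_i^\top\beta+\xi_i)\Big\},
\]
where $\beta\sim N_q(\nu,\Psi)$ and $\xi\sim N_n(0,I)$ are independent. For the single sample $i$, the latter quantity is $\gamma g_i$ with $g_i=\exp(x_i^\top\nu+x_i^\top\Psi x_i/2)$.

We measure dependence by
\[
D=D(\Sigma)=\frac1{p^2}\sum_{j,k=1}^p\{\exp(\sigma_{jk})-1\}.
\]
Let $m_l=p^{-2}\sum_{j,k}\sigma_{jk}^l$. Then $m_l\ge0$ by the Schur product theorem, and $m_l\le m_2=p^{-2}\mathrm{tr}(\Sigma^2)$ for $l\ge2$. Since $D=\sum_{l\ge1}m_l/l!$, it follows that
\begin{equation}\label{eq:D}
\frac12\max\Big(\frac1p,\frac{\|\Sigma\|^2}{p^2}\Big)\le\frac{m_1+m_2}2\le D\le m_1+m_2\le\frac{2\|\Sigma\|}p .
\end{equation}

\subsection{Properties and departures from Indian buffet processes}

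We begin by asking when the Poisson counts of the Indian buffet process survive dependence. All proofs are in the supplementary materials. We write $\dtv$ for total variation distance, letting a random variable stand for its law, and set
\[
\kappa(\lambda)=\frac{E|(N-\lambda)^2-N|}{4\lambda^2},\qquad N\sim\Poi(\lambda).
\]

\begin{theorem}\label{thm:poisson}
Fix $n$ and $x_1,\dots,x_n$. There are positive constants $c$, $C$ and $p_0$ such that, for all $p\ge p_0$ and every correlation matrix $\Sigma$,
\begin{gather}
cD-C/p\ \le\ \dtv\{p_n^*,\Poi(\lambda_{n,p})\}\ \le\ \dtv(K_n,\Pi_{n,p})\ \le\ CD,\label{eq:two}\\
\Big|\dtv\{p_n^*,\Poi(\lambda_{n,p})\}-\kappa(\lambda_{n,p})\,|\var(p_n^*)-\lambda_{n,p}|\Big|\le CD^{9/8}.\label{eq:exp}
\end{gather}
Moreover $\lambda_{n,p}\to\lambda_n$. Along any sequence $\Sigma_p$, the variable $p_n^*$ has a Poisson limit if and only if $\|\Sigma_p\|=o(p)$. In particular, $n_{i+}\to\Poi(\gamma g_i)$ in distribution if and only if $\|\Sigma_p\|=o(p)$.
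\end{theorem}

Strong correlations are not enough to leave a trace in the limit. For instance, mutually independent groups of $o(p)$ perfectly correlated species give the same limiting occurrence matrix as $\Sigma=I$. For a single sample, the overdispersion in \eqref{eq:exp} has a simple form.

\begin{proposition}\label{prop:var}
Uniformly in $\Sigma$, as $p\to\infty$,
\[
\var(n_{i+})-E(n_{i+})=\{1+o(1)\}(\gamma g_i)^2D+O(1/p).
\]
Without covariates, if $D\to0$ and $pD\to\infty$, then $\dtv\{n_{i+},\Poi(\gamma)\}/D\to\gamma^2\kappa(\gamma)$.
\end{proposition}

With a common correlation $\rho>0$ and no covariates, the limiting variance is therefore $\gamma+\gamma^2(e^\rho-1)$. This corrects Proposition 1 in the arXiv version of \citet{SD}, which gives half of the second term because its proof counts each covariance once rather than twice.

We next describe the limits when dependence persists. Let $\mathbb B$ be the closed unit ball of $\ell^2$. If $Z$ is a sequence of independent standard normal variables and $h\in\mathbb B$, the series $\ip hZ=\sum_lh_lZ_l$ converges almost surely.

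\begin{definition}
Let $Q$ be a probability measure on $\mathbb B$. In the model $\TR(Q)$, the species $(\alpha_j,\beta_j,h_j)$ are the points of a Poisson process with intensity $\gamma e^{-a-1/2}da\otimes N_q(\nu,\Psi)\otimes Q$, and
\[
y_{ij}=\one\{\alpha_j+x_i^\top\beta_j+\ip{h_j}{Z_i}+(1-|h_j|^2)^{1/2}\eta_{ij}>0\}.
\]
The $\eta_{ij}$ and the coordinates of the $Z_i$ are independent standard normal variables, independent of the species.
\end{definition}

\begin{definition}
Let $J_1,J_2,\dots$ be independent and uniform on $\{1,\dots,p\}$, and let $h_1,h_2,\dots$ be independent with law $Q$. We write $\Sigma_p\Rightarrow Q$ if, for every $k$, the array $(\sigma_{J_aJ_b})_{a<b\le k}$ converges in distribution to $(\ip{h_a}{h_b})_{a<b\le k}$.
\end{definition}

\begin{theorem}\label{thm:limits}
(i) Every sequence of correlation matrices has a subsequence along which $\Sigma_p\Rightarrow Q$ for some $Q$. Every $Q$ is the limit of a sequence of positive definite correlation matrices.

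(ii) If $\Sigma_p\Rightarrow Q$, then for every $n$ and all covariates the law of $K_n$ converges in total variation to its law under $\TR(Q)$.

(iii) Without covariates, two measures $Q$ give the same law to $K_n$ for all $n$ if and only if they give the same law to $(\ip{h_a}{h_b})_{a<b}$. Consequently, $K_n$ converges in distribution for every $n$ if and only if $\Sigma_p\Rightarrow Q$ for some $Q$.
\end{theorem}

The infinite versions of \TR{} are thus exactly the latent factor models $\TR(Q)$. Each is defined for all samples at once, so it yields coherent predictions. The point mass at zero corresponds to $\Sigma=I$, and without covariates is a generalized Indian buffet process in the sense of \citet{James}. In general,
\begin{equation}\label{eq:mixed}
n_{i+}\mid Z_i\ \sim\ \Poi\Big\{\gamma g_i\int\exp(\ip h{Z_i}-|h|^2/2)\,Q(dh)\Big\}.
\end{equation}

Finally, we let the number of samples grow. Let $R=\ip h{h'}$, with $h$ and $h'$ independent draws from $Q$, be the correlation between two randomly chosen species. The rarity of almost perfectly correlated pairs is measured by
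\[
\chi=\liminf_{\delta\downarrow0}\,\{-\delta\log\pr(R>1-\delta)\}\in[0,\infty].
\]

\begin{theorem}\label{thm:growth}
Consider $\TR(Q)$ without covariates, for any $Q$, and let $n\to\infty$.

(i) We have $E(p_n^*)=\lambda_n=\{1+o(1)\}\gamma\exp\{(2\log n)^{1/2}-1/2\}$, and $p_n^*/\lambda_n\to1$ almost surely.

(ii) Let $a^*=\max(1/2,\,1-\sqrt\chi/2)$. Then $(p_n^*-\lambda_n)/\lambda_n^a\to0$ in probability for every $a>a^*$ and for no $a<a^*$.

(iii) The distance $\dtv\{p_n^*,\Poi(\lambda_n)\}$ tends to zero if $\chi>1$, and does not tend to zero if $\chi<1$.
\end{theorem}

Species accumulate faster than any power of $\log n$ and more slowly than any power of $n$, whatever the dependence. Dependence does affect the uncertainty around this curve. If $\chi>1$, Poisson intervals for $p_n^*$ are asymptotically correct, although each sample may be far from Poisson. If $\chi<1$, they are too short by a power of $\lambda_n$ along a sequence of sample sizes.

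The lower bound in (ii) is the hardest step. As \citet{Chatterjee} emphasizes, a large variance does not by itself imply large fluctuations, since it may come from rare events. We exclude this with the Gaussian logarithmic Sobolev inequality, whose optimal constant is exactly what the argument needs.

\subsection{Correlation structure and choice of prior}

The next result covers three structures used by \citet{SD}, either as priors or to generate data.

\begin{proposition}\label{prop:priors}
(i) For a common correlation $\rho\in[0,1)$, the limit of $n_{i+}$ is mixed Poisson with random mean $\gamma g_i\exp(\rho^{1/2}Z-\rho/2)$, where $Z\sim N(0,1)$. Here $\chi=\infty$.

(ii) Let $\Sigma$ have the \texttt{LKJ} prior, with density proportional to $(\det\Sigma)^{\zeta-1}$. For fixed $n$, uniformly in $\zeta>0$, the marginal law of $K_n$ is within $O(1/p)$ in total variation of its law under $\Sigma=I$.

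(iii) Fix $H\ge1$ and $\omega>0$. Let $\ell_1,\ell_2,\dots$ be independent $N_H(0,\omega^2I)$ loadings, and let $\Sigma_p$ be the correlation matrix associated with the covariance matrix $(\ell_j^\top\ell_k)_{j,k\le p}+I$. Almost surely $\Sigma_p\Rightarrow Q$, where $Q$ is the law of $\ell_1/(1+|\ell_1|^2)^{1/2}$, and $\chi=\omega^{-2}$. Under $\TR(Q)$ without covariates, $\dtv\{p_n^*,\Poi(\lambda_n)\}\to0$ if and only if $\omega\le1$.
\end{proposition}

The \texttt{LKJ} prior therefore loses all dependence in the limit, whereas factor priors retain it. For the latter, the fluctuation exponent is $\max\{1/2,1-1/(2\omega)\}$ for any number of factors. The usual choice of standard normal loadings lies exactly on the threshold.

\section{Discussion}

Dependence enters infinite joint species distribution models at two levels. With a fixed number of samples, it matters only through eigenvalues of order $p$. With many samples, it changes the exponent of the fluctuations of overall richness only through pairs of species whose correlation is near one.

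Our results concern the prior with fixed hyperparameters. Theorem \ref{thm:growth} takes $p\to\infty$ before $n\to\infty$ and has no covariates. At the boundary $\chi=1$ we have settled Poisson approximation for Gaussian loadings, but not for every $Q$. Joint limits in $n$ and $p$, and posterior inference on $Q$, are natural next questions. Theorem \ref{thm:growth}(i) also shows that power-law accumulation cannot be obtained by changing $\Sigma$ alone.

\newpage
\section*{Supplementary materials}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\section{Proofs}

We use three published inequalities. For a standard normal vector $Z$ of any finite dimension and a locally Lipschitz $f$ with $E\{f(Z)^2\}<\infty$,
\begin{gather}
E|f(Z)-Ef(Z)|^6\le C\,E|\nabla f(Z)|^6,\label{eq:pisier}\\
E[f(Z)^2\log\{f(Z)^2/Ef(Z)^2\}]\le2E|\nabla f(Z)|^2,\label{eq:lsi}
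\end{gather}
where $C$ is universal; see \citet{Pisier} and \citet{Gross}, respectively. If $N\mid\Lambda\sim\Poi(\Lambda)$, then by \citet[Theorem 1.C]{BHJ},
\begin{equation}\label{eq:bhj}
\dtv\{N,\Poi(E\Lambda)\}\le\var(\Lambda)/E(\Lambda).
\end{equation}

\subsection{Proof of Theorem \ref{thm:poisson}}

Here $p$ is large, and $c$ and $C$ denote positive constants that depend on neither $p$ nor $\Sigma$. Let $f_p$ be $p$ times the density of $\alpha_j$. For $z\in\mathbb R^n$ and nonempty $A$, define
\[
F_{p,A}(z)=\int f_p(a)\,\pr[\{i:a+x_i^\top\beta+z_i>0\}=A]\,da,\qquad F_p=\sum_AF_{p,A}.
\]
Define $F_A$ and $F$ in the same way from $f(a)=\gamma e^{-a-1/2}$. Then
\[
F(z)=\gamma e^{-1/2}E\exp\{\max_i(x_i^\top\beta+z_i)\}.
\]
The space $L^2$ below refers to the measure $N_n(0,I)$.

\begin{lemma}\label{lem:F}
The function $F_p$ is locally Lipschitz, and $F_p(z)+|\nabla F_p(z)|\le Ce^{2|z|}$ almost everywhere. Moreover $F_{p,A}\to F_A$ in $L^2$.
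\end{lemma}

\begin{proof}
Write $f_p(a)=c_p\exp\{-k_pa-a^2/(2\tau_p^2)\}$ with $k_p=-\mu_p/\tau_p^2$. Since $\Phi^{-1}(t)/\{2\log(1/t)\}^{1/2}\to-1$ as $t\downarrow0$, we have $k_p\to1$. Hence $f_p(a)/c_p$ tends to $e^{-a}$ and is at most $e^{-a/2}+e^{-2a}$. Now
\[
\int f_p(a)\Phi(a)\,da=p\,\Phi\{\mu_p(1+\tau_p^2)^{-1/2}\}=\frac{p\gamma}{p+\gamma},\qquad\int e^{-a}\Phi(a)\,da=e^{1/2}.
\]
Dominated convergence gives $c_p\to\gamma e^{-1/2}$. Thus $f_p\to f$ and $f_p(a)\le C(e^{-a/2}+e^{-2a})$. The function $t\mapsto\int_{-t}^\infty f_p$ and its derivative are therefore at most $Ce^{2|t|}$. Evaluating it at $t=\max_i(x_i^\top\beta+z_i)$ and averaging over $\beta$ gives $F_p(z)$, which proves the first claim. The second follows by dominated convergence.
\end{proof}

Let $\varepsilon_{\cdot j}=(\varepsilon_{1j},\dots,\varepsilon_{nj})^\top$, and for $B\in L^2$ write $\bar B=p^{-1}\sum_jB(\varepsilon_{\cdot j})$. Abbreviate $\lambda=\lambda_{n,p}=E(\bar F_p)$. Lemma \ref{lem:F} shows that $\lambda\to\lambda_n\in(0,\infty)$.

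\begin{lemma}\label{lem:mom}
For $B\in L^2$, $\var(\bar B)\le2\|B\|_{L^2}^2D$. The variable $X=\bar F_p-\lambda$ satisfies
\[
cD\le E(X^2)\le CD,\qquad E|X|^3\le CD^{9/8}.
\]
\end{lemma}

\begin{proof}
Let $a_l(B)$ be the squared norm of the projection of $B$ on the Hermite polynomials of total degree $l$. Since $\cov(\varepsilon_{\cdot j},\varepsilon_{\cdot k})=\sigma_{jk}I$, Mehler's formula gives $\var(\bar B)=\sum_{l\ge1}a_l(B)m_l$. By \eqref{eq:D},
\[
\min\{a_1(B),a_2(B)\}D\le\var(\bar B)\le2\|B\|_{L^2}^2D.
\]
Adding $t$ to every coordinate of $z$ multiplies $F(z)$ by $e^t$. For $\xi\sim N_n(0,I)$, the average $\xi_0$ of the coordinates is independent of the deviations from it. Hence $E\{F(\xi)\mid\xi_0\}$ is a positive multiple of $e^{\xi_0}$, whose Hermite coefficients are all nonzero. So $a_1(F)$ and $a_2(F)$ are positive. As $a_l(F_p)\to a_l(F)$, the bounds on $E(X^2)$ follow.

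Next write $\varepsilon_i=\Sigma^{1/2}Z_i$ with standard normal $Z_i$. The gradient of $X$ with respect to $(Z_1,\dots,Z_n)$ satisfies, almost surely,
\[
|\nabla X|^2\le\frac{\|\Sigma\|}p\cdot\frac1p\sum_j|\nabla F_p(\varepsilon_{\cdot j})|^2 .
\]
By \eqref{eq:pisier}, Jensen's inequality, Lemma \ref{lem:F} and \eqref{eq:D}, $E(X^6)\le C(\|\Sigma\|/p)^3\le CD^{3/2}$. H\"older's inequality then gives $E|X|^3\le\{E(X^2)\}^{3/4}\{E(X^6)\}^{1/4}\le CD^{9/8}$.
\end{proof}

Given $\varepsilon$, the species are independent, and species $j$ has pattern $A$ with probability $\pi_{j,A}=F_{p,A}(\varepsilon_{\cdot j})/p$. Put $\pi_j=\sum_A\pi_{j,A}$ and $T=\sum_j\pi_j^2$. Lemma \ref{lem:F} and the law of total variance give
\begin{equation}\label{eq:T}
E(T^2)\le Cp^{-2},\qquad\var(p_n^*)-\lambda=E(X^2)-E(T).
\end{equation}

We work with finite signed measures under convolution, with the $\ell^1$ norm and unit $1=\delta_0$. Let $\Delta_A$ be the point mass at the $A$th unit vector minus $\delta_0$, so that $\|\Delta_A\|=2$. For $t_A\ge0$, the measure $\exp(\sum_At_A\Delta_A)$ is a product of Poisson laws and has norm one.

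\emph{Upper bound.} Taylor's formula shows that $1+\sum_A\pi_{j,A}\Delta_A$ is within $2\pi_j^2$ of $\exp(\sum_A\pi_{j,A}\Delta_A)$. Multiplying over $j$, the conditional law of $K_n$ is within $2T$ of $\exp(\sum_A\bar F_{p,A}\Delta_A)$. Expand the latter around the means of the $\bar F_{p,A}$. The linear term has expectation zero, so
\[
\Big\|E\exp\Big(\sum_A\bar F_{p,A}\Delta_A\Big)-\Pi_{n,p}\Big\|\le2E\Big(\sum_A|\bar F_{p,A}-E\bar F_{p,A}|\Big)^2\le CD
\]
by Lemma \ref{lem:mom}. Since $E(T)\le C/p\le2CD$, this proves the last inequality in \eqref{eq:two}. The middle one holds because $p_n^*$ is the sum of the coordinates of $K_n$.

\emph{Lower bound.} The same conditional approximation gives
\[
\pr(p_n^*=0)-e^{-\lambda}\ge e^{-\lambda}E(e^{-X}-1+X)-C/p.
\]
For real $x$ we have $e^{-x}-1+x\ge x^2/(2+|x|)$. By the Cauchy--Schwarz inequality, Lemma \ref{lem:mom} and $D\le2$,
\[
E\Big(\frac{X^2}{2+|X|}\Big)\ge\frac{\{E(X^2)\}^2}{2E(X^2)+E|X|^3}\ge cD.
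\]
This completes the proof of \eqref{eq:two}.

\emph{Expansion.} Let $\Delta=\delta_1-\delta_0$. The conditional law of $p_n^*$ is $\prod_j(1+\pi_j\Delta)$, and we claim that
\begin{equation}\label{eq:prod}
\Big\|\prod_j(1+\pi_j\Delta)-e^{(\lambda+X)\Delta}(1-T\Delta^2/2)\Big\|\le CT^{3/2}.
\end{equation}
If $T>1$, this holds because the left side is at most $2+2T$. If $T\le1$, write $1+\pi_j\Delta=e^{\pi_j\Delta}(1+r_j)$, where $\|r_j+\pi_j^2\Delta^2/2\|\le C\pi_j^3$. Then $\|\prod_j(1+r_j)-1-\sum_jr_j\|\le CT^2$ and $\sum_j\pi_j^3\le T^{3/2}$, which gives \eqref{eq:prod}.

Now expand $e^{(\lambda+X)\Delta}$ in $X$ and take expectations. The law of $p_n^*$ differs in norm from
\[
e^{\lambda\Delta}+\tfrac12\{E(X^2)-E(T)\}\Delta^2e^{\lambda\Delta}
\]
by at most $CE(|X|^3+T|X|+T^{3/2})$, which is $O(D^{9/8})$. The density of $\Delta^2e^{\lambda\Delta}$ with respect to $\Poi(\lambda)$ at $k$ is $\{(k-\lambda)^2-k\}/\lambda^2$, so its norm is $4\kappa(\lambda)$. Since $\dtv$ is half the $\ell^1$ distance, \eqref{eq:T} yields \eqref{eq:exp}.

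Finally, $p_n^*$ has bounded second moments, so any limit in distribution has mean $\lambda_n$. On the integers, convergence in distribution and in total variation coincide. By \eqref{eq:two}, a Poisson limit is therefore equivalent to $D\to0$, and by \eqref{eq:D} to $\|\Sigma_p\|=o(p)$. \qed

\subsection{Proof of Proposition \ref{prop:var}}

For the single sample $i$, $F(z)=\gamma g_ie^{z-1/2}$, so $\var(\bar F)=(\gamma g_i)^2D$. Lemmas \ref{lem:F} and \ref{lem:mom} give $\var(\bar F_p-\bar F)=o(D)$ uniformly in $\Sigma$. The first claim now follows from \eqref{eq:T}. Without covariates, $E(n_{i+})=\gamma+O(1/p)$, so replacing this mean by $\gamma$ changes the distance by $O(1/p)$. The second claim follows from \eqref{eq:exp} and the continuity of $\kappa$. \qed

\subsection{Proof of Theorem \ref{thm:limits}}

(i) Write $\Sigma_p=\sum_ls_lv_lv_l^\top$, with orthonormal $v_l$ and $s_1\ge s_2\ge\cdots\ge0$. The vectors $h^{(j)}=(s_l^{1/2}v_{lj})_l$, padded with zeros, lie in $\mathbb B$ and have inner products $\sigma_{jk}$. Under coordinatewise convergence, $\mathbb B$ is compact and metrizable, with the same Borel sets as under the norm. So the empirical distribution of $h^{(1)},\dots,h^{(p)}$ converges weakly along a subsequence to some $Q$. For each $L$, the inner products computed from the first $L$ coordinates then converge jointly in distribution. As $\sum_ls_l=p$, the remainders satisfy
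\[
\frac1{p^2}\sum_{j,k}\Big(\sum_{l>L}h^{(j)}_lh^{(k)}_l\Big)^2=\sum_{l>L}(s_l/p)^2\le\frac1L .
\]
Under $Q$ the remainders tend to zero pointwise. Letting $L\to\infty$ gives $\Sigma_p\Rightarrow Q$ along the subsequence.

Conversely, given $Q$, draw $h_1,h_2,\dots$ independently from it and set $\sigma_{jk}=(1-1/p)\ip{h_j}{h_k}$ for $j\ne k$. This correlation matrix is positive definite. The strong law for $U$-statistics, applied to the countably many monomials in the inner products, shows that $\Sigma_p\Rightarrow Q$ almost surely.

(ii) Take $h\sim Q$ and standard normal $\eta_i$, independent of each other and of $\mathcal Z=(Z_1,Z_2,\dots)$, and put
\begin{equation}\label{eq:xi}
\xi_i=\ip h{Z_i}+(1-|h|^2)^{1/2}\eta_i,\qquad\xi=(\xi_1,\dots,\xi_n)^\top.
\end{equation}
Given $h$, the $\xi_i$ are independent standard normal variables. By the marking theorem, under $\TR(Q)$ and given $\mathcal Z$, the $K_{n,A}$ are independent Poisson variables with means $E\{F_A(\xi)\mid\mathcal Z\}$. For $n=1$ this is \eqref{eq:mixed}. By the conditional approximation in the proof of Theorem \ref{thm:poisson}, it suffices to show that $(\bar F_{p,A})_A$ converges in distribution to these means.

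Let $B_A$ be bounded continuous functions. For any $A_1,\dots,A_k$,
\[
E\prod_{a=1}^k\bar B_{A_a}=E\prod_{a=1}^kB_{A_a}(\varepsilon_{\cdot J_a})
\]
is the expectation of a bounded continuous function of the correlation matrix $(\sigma_{J_aJ_b})_{a,b\le k}$. It converges to the corresponding expectation with off-diagonal entries $\ip{h_a}{h_b}$. Using $k$ copies of $\xi$ that are independent given $\mathcal Z$, we identify this limit as $E\prod_aE\{B_{A_a}(\xi)\mid\mathcal Z\}$. The variables are bounded, so convergence of moments shows that $(\bar B_A)_A$ converges in distribution to $[E\{B_A(\xi)\mid\mathcal Z\}]_A$. Furthermore,
\[
E|\bar F_{p,A}-\bar B_A|\le\|F_{p,A}-B_A\|_{L^2},\qquad
E\big|E\{F_A(\xi)-B_A(\xi)\mid\mathcal Z\}\big|\le\|F_A-B_A\|_{L^2}.
\]
Lemma \ref{lem:F} and the density of bounded continuous functions in $L^2$ finish the argument.

(iii) If two measures give the same law to the inner products, then by (i) they are limits of one sequence $\Sigma_p$. By (ii) they give the same law to each $K_n$.

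For the converse, order the species of $\TR(Q)$ so that $\alpha_1>\alpha_2>\cdots$. The marks $h_j$ remain independent with law $Q$. The sum $\sum_j\Phi(\alpha_j)$ has mean $\gamma$ and so is finite almost surely. Given the species, the samples are independent and identically distributed. Hence, almost surely, for all $j\ne l$ and all $L$,
\[
\frac1n\sum_{i\le n}y_{ij}\to\Phi(\alpha_j),\quad
\frac1n\sum_{i\le n}\sum_{j>L}y_{ij}\to\sum_{j>L}\Phi(\alpha_j),\quad
\frac1n\sum_{i\le n}y_{ij}y_{il}\to\Phi_2(\alpha_j,\alpha_l;\ip{h_j}{h_l}),
\]
where $\Phi_2(\cdot,\cdot;r)$ is the standard bivariate normal distribution function with correlation $r$.

Fix $k$ and choose $L$ with $\sum_{j>L}\Phi(\alpha_j)<\Phi(\alpha_k)$. The first two limits show that the $k$ most frequent species are eventually $1,\dots,k$, in this order. The joint law of the single and pairwise frequencies of the $k$ most frequent species, with ties broken at random, is determined by the law of $K_n$. So the laws of all the $K_n$ determine the joint law of the limits of these frequencies. Since $\Phi$ is strictly increasing and $\Phi_2$ is strictly increasing in $r\in[-1,1]$, they determine the law of $(\ip{h_j}{h_l})_{j<l\le k}$.

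If every $K_n$ converges, then all subsequential limits $Q$ from (i) give the same law to the inner products. Hence the full sequence converges. \qed

\subsection{Proof of Theorem \ref{thm:growth}}

With $\xi_i$ as in \eqref{eq:xi}, let $M_n=\max_{i\le n}\xi_i$ and $\Lambda_n=\gamma e^{-1/2}E(e^{M_n}\mid\mathcal Z)$. Then $p_n^*\mid\mathcal Z\sim\Poi(\Lambda_n)$, so
\begin{equation}\label{eq:cox}
E(p_n^*)=E(\Lambda_n)=\lambda_n,\qquad E(p_n^*-\Lambda_n)^2=\lambda_n,\qquad\var(p_n^*)=\lambda_n+\var(\Lambda_n).
\end{equation}
The variable $\Lambda_n$ is a symmetric function of $Z_1,\dots,Z_n$ and is nondecreasing in $n$. For $u>0$, define the nonincreasing function
\[
V(u)=E\exp\{-u^2(1-R)/4\}.
\]

\begin{lemma}\label{lem:laplace}
We have $\limsup_{u\to\infty}u^{-1}\log V(u)=-\sqrt\chi$.
\end{lemma}

\begin{proof}
Always $V\le1$. If $0<c<\chi$, then $E\exp\{c/(1-R)\}<\infty$. As $u^2(1-R)/4+c/(1-R)\ge u\sqrt c$, we obtain $V(u)=O(e^{-u\sqrt c})$. If $c>\chi$, then $\pr(R>1-\delta)\ge e^{-c/\delta}$ for arbitrarily small $\delta$. For $u=2\sqrt c/\delta$, this gives $V(u)\ge e^{-u^2\delta/4-c/\delta}=e^{-u\sqrt c}$.
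\end{proof}

\begin{lemma}\label{lem:upper}
Let $b=(2\log n)^{1/2}$. Then $\lambda_n=\{1+o(1)\}\gamma e^{b-1/2}$ and
\[
\var(\Lambda_n)\le Ce^{2b}b^{-4/3}V(b-1)+o(1).
\]
\end{lemma}

\begin{proof}
Put $u_0=b-b^{-2/3}$. For large $n$ and $t\ge0$, normal tail bounds give
\begin{equation}\label{eq:max}
\pr(M_n\le u_0)\le e^{-n\bar\Phi(u_0)}\le\exp(-e^{b^{1/3}/2}),\qquad
\pr(M_n>b+t)\le n\bar\Phi(b+t)\le e^{-bt}.
\end{equation}
Hence $E(e^{M_n-b})\to1$, which is the first claim.

Let $P_u=\pr(M_n\le u\mid\mathcal Z)$. Two conditionally independent copies of $\xi$ give $\var(P_u)=E\{\Phi_2(u,u;R)^n\}-\Phi(u)^{2n}$. Let $N,N'$ be jointly normal, standardized, with correlation $r>-1$. For $u>0$,
\[
\Phi_2(u,u;r)-\Phi(u)^2\le\pr(N>u,N'>u)\le\bar\Phi[u\{2/(1+r)\}^{1/2}]\le\bar\Phi(u)e^{-u^2(1-r)/4}.
\]
The second step uses $N+N'>2u$, and the third uses that $\bar\Phi/\phi$ decreases. The resulting bound also holds at $r=-1$. Since $\Phi_2(u,u;r)\le\Phi(u)$, we conclude that
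\[
\var(P_u)\le n\bar\Phi(u)\Phi(u)^{n-1}V(u).
\]
The factor before $V(u)$ is a binomial probability, so it is at most one. For $u\ge b$ it is at most $e^{-b(u-b)}$.

Apply Minkowski's inequality to $E(e^{M_n}\mid\mathcal Z)=\int e^u(1-P_u)\,du$. The range $u\ge u_0$ contributes at most $Ce^bb^{-2/3}V(b-1)^{1/2}$ to the standard deviation. The range $u<u_0$ contributes at most $e^b\pr(M_n\le u_0)^{1/2}$, which tends to zero by \eqref{eq:max}.
\end{proof}

For the lower bound, let $Z=Z_1$ and $G(Z,u)=\pr(\xi_1>u\mid Z)$. The next lemma finds a level $u$ at which $G$ has a large second moment even after truncation.

\begin{lemma}\label{lem:key}
Fix $\epsilon\in(0,1)$. For every sufficiently large $b$ with $V(b)\ge e^{-b}$, there is $u$ with $|u-b|\le b^{1/2}$ such that
\[
E\min\{1,G(Z,u)^2/s^2\}\ge\bar\Phi(u)/4,\qquad\text{where }s^2=e^{-\epsilon b}V(b).
\]
\end{lemma}

\begin{proof}
In this proof, $(h,\xi)$ and $(h',\xi')$ are copies of $(h,\xi_1)$ that are independent given $Z$, and $R=\ip h{h'}$. Put $\theta=b/2$ and
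\[
\psi(Z)=E(e^{\theta\xi-\theta^2/2}\mid Z)=\int e^{\theta\ip hZ-\theta^2|h|^2/2}\,Q(dh).
\]
Then $E(\psi^2)=E(e^{\theta^2R})=e^{\theta^2}V(b)$. Let $\pr^*$ have density $e^{\theta(\xi+\xi')-\theta^2}/E(\psi^2)$ with respect to $\pr$. With densities taken relative to the original laws, under $\pr^*$:
\begin{itemize}
\item $(h,h')$ has density $e^{-\theta^2(1-R)}/V(b)$, and $\xi\mid h,h'\sim N\{\theta(1+R),1\}$;
\item $Z$ has density $w=\psi^2/E(\psi^2)$, and $\xi\mid Z$ has density $e^{\theta\xi-\theta^2/2}/\psi(Z)$.
\end{itemize}

\emph{Step 1: entropy.} If $Q$ is supported on finitely many coordinates, then $E|\nabla\psi|^2=\theta^2E(Re^{\theta^2R})$, and \eqref{eq:lsi} gives
\begin{equation}\label{eq:ent}
E^*\{\log w(Z)\}\le2\theta^2E^*(R).
\end{equation}
For general $Q$, truncate $h$ to its first $k$ coordinates. This replaces $\psi$ by its conditional expectation given the first $k$ coordinates of $Z$, which converges to $\psi$ in $L^4$. The truncated $R$ converges boundedly, so \eqref{eq:ent} holds for every $Q$.

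Let $U$ be the largest point of the grid $b^{-1}\mathbb Z$ strictly below $\xi$, and set $W=bU-b^2/2-\log w(Z)$. Since $b\theta=b^2/2=2\theta^2$,
\begin{equation}\label{eq:W}
E^*(W)\ge b\theta\{1+E^*(R)\}-1-b^2/2-2\theta^2E^*(R)=-1.
\end{equation}
The positive part of $W$ satisfies $E^*(W_+^2)\le Cb^4$, because $E^*(\xi^2)\le b^2+1$ and $x(\log x)^2\le1$ on $(0,1)$.

\emph{Step 2: comparison with $G$.} For a grid point $u$, let $r(Z,u)=\pr^*(U=u\mid Z)$. On the event $U=u$ we have $u<\xi\le u+1/b$. Hence $r(Z,u)\le e^{\theta u+1/2-\theta^2/2}G(Z,u)/\psi(Z)$, and squaring gives
\begin{equation}\label{eq:Gr}
e^{bu-b^2/2}\,G(Z,u)^2/s^2\ge w(Z)\,r(Z,u)^2e^{\epsilon b-1}.
\end{equation}
Let $\mathcal I$ be the set of grid points within $b^{1/2}$ of $b$, and define
\[
S=\sum_{u\in\mathcal I}e^{bu-b^2/2}E\min\{1,G(Z,u)^2/s^2\},\qquad
\mathcal G=\{U\in\mathcal I,\ r(Z,U)\ge e^{-\epsilon b/4}\},\qquad L=e^{\epsilon b/2-1}.
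\]
Insert \eqref{eq:Gr}, change measure to $\pr^*$, and keep only the term $u=U$. This gives
\begin{equation}\label{eq:S}
S\ge E^*\sum_{u\in\mathcal I}\min\{e^{bu-b^2/2}/w(Z),\ r(Z,u)^2e^{\epsilon b-1}\}\ge E^*\{\min(e^W,L)\one_{\mathcal G}\}.
\end{equation}
We have $\pr^*\{\theta(1-R)>4\}\le e^{-4\theta}/V(b)\le e^{-b}$, and $\xi-b+\theta(1-R)$ is standard normal under $\pr^*$. As $|\mathcal I|\le3b^{3/2}$,
\[
\pr^*(\mathcal G^c)\le e^{-b}+2\bar\Phi(b^{1/2}-5)+3b^{3/2}e^{-\epsilon b/4},
\]
which is exponentially small in $b$.

\emph{Step 3: choice of level.} We claim that $S\ge1/3$ for large $b$. We may suppose $S<1$. Then \eqref{eq:S} gives $\pr^*(\mathcal G,\,e^W>L)\le1/L$. So the event $\mathcal H=\mathcal G\cap\{e^W\le L\}$ also has exponentially small complement. By \eqref{eq:W} and the Cauchy--Schwarz inequality,
\[
E^*(W\one_{\mathcal H})\ge-1-E^*(W_+\one_{\mathcal H^c})\ge-1-o(1).
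\]
Jensen's inequality yields $S\ge\pr^*(\mathcal H)\exp\{E^*(W\mid\mathcal H)\}\ge e^{-1}-o(1)$, proving the claim. On the other hand,
\[
\sum_{u\in\mathcal I}e^{bu-b^2/2}\bar\Phi(u)\le\sum_{u\in\mathcal I}\frac{\phi(u-b)}u=1+o(1),
\]
by comparison with a Riemann sum of mesh $1/b$. If the conclusion failed at every $u\in\mathcal I$, we would have $S\le1/4+o(1)$, a contradiction.
\end{proof}

\emph{Part (i).} Lemma \ref{lem:upper} gives the asymptotics of $\lambda_n$. With \eqref{eq:cox} and $V\le1$, it also gives $\var(p_n^*/\lambda_n)=O\{(\log n)^{-2/3}\}$. Fix $\epsilon>0$. Along $n_k=\lceil\exp(k^2\epsilon^2/2)\rceil$ these variances are summable, so $p_{n_k}^*/\lambda_{n_k}\to1$ almost surely. Both $p_n^*$ and $\lambda_n$ are nondecreasing, and $\lambda_{n_{k+1}}/\lambda_{n_k}\to e^\epsilon$. Thus all limit points of $p_n^*/\lambda_n$ lie in $[e^{-\epsilon},e^\epsilon]$. Let $\epsilon\downarrow0$ along a sequence.

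\emph{Part (ii).} Lemmas \ref{lem:laplace} and \ref{lem:upper} give $\var(p_n^*)\le\lambda_n^{2a^*+o(1)}$, which settles $a>a^*$. Also $\Lambda_n/\lambda_n\to1$ in probability, and every atom of $\Poi(t)$ is $O(t^{-1/2})$. So $\pr(|p_n^*-\lambda_n|\le\lambda_n^a)\to0$ when $a<1/2$. Convergence for one exponent implies convergence for all larger ones. It therefore remains to exclude
\[
1/2<a<1-\sqrt\chi/2.
\]
Suppose that convergence holds for such an $a$. By \eqref{eq:cox},
\begin{equation}\label{eq:contra}
(\Lambda_n-\lambda_n)/\lambda_n^a\to0\quad\text{in probability}.
\end{equation}
Choose $\epsilon>0$ with $a<1-\sqrt\chi/2-\epsilon$. By Lemma \ref{lem:laplace}, we may let $b\to\infty$ through values with $V(b)\ge e^{-(\sqrt\chi+\epsilon)b}\ge e^{-b}$. Take $u$ and $s$ from Lemma \ref{lem:key}, so that $s\ge e^{-(\sqrt\chi/2+\epsilon)b}$, and set
\[
n=\lfloor\{8\bar\Phi(u-1/u)\}^{-1}\rfloor,\qquad t(z)=\min\{1,G(z,u)/s\},\qquad v=nE\{t(Z)^2\}.
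\]
Then $n\bar\Phi(u)\to1/(8e)$, so $v\ge1/100$ eventually. Moreover $\lambda_n=e^{b+o(b)}$ by part (i).

We first bound the effect of the last sample from below. We have
\[
\Lambda_n-\Lambda_{n-1}\ge\gamma e^{-1/2}(e^u-e^{u-1/u})\{G(Z_n,u)-\pr(\xi_n>u,\,M_{n-1}>u-1/u\mid\mathcal Z)\}.
\]
The variable $M_{n-1}$ is independent of $(h,Z_n,\eta_n)$ and exceeds $u-1/u$ with probability at most $1/8$. So, given $Z_n$, the subtracted probability has mean at most $G(Z_n,u)/8$. By Markov's inequality, it is at most $G(Z_n,u)/2$ with conditional probability at least $3/4$. Our choice of $\epsilon$ ensures that $\gamma e^{-1/2}(e^u-e^{u-1/u})s/2\ge\lambda_n^a$ eventually. Therefore
\begin{equation}\label{eq:incr}
\pr\{\Lambda_n-\Lambda_{n-1}\ge\lambda_n^at(Z_n)\mid Z_n\}\ge3/4.
\end{equation}

Since $e^{M_n}-e^{M_{n-1}}\le e^{M_n}\one(\xi_n=M_n)$, symmetry gives $\lambda_n-\lambda_{n-1}\le\lambda_n/n\to0$. By \eqref{eq:contra}, the event $|\Lambda_{n-1}-\lambda_n|\le\lambda_n^a$ eventually has probability at least $3/4$. It is independent of $Z_n$. Let $\varphi(x)$ be $(x-\lambda_n)/\lambda_n^a$ truncated to $[-2,2]$, and put $Y=\varphi(\Lambda_n)-\varphi(\Lambda_{n-1})\ge0$. On the intersection of this event with the one in \eqref{eq:incr}, we have $Y\ge t(Z_n)$. Hence, eventually,
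\[
E(Y\mid Z_n)\ge t(Z_n)/2,\qquad E(Y)\le\lambda_n/n.
\]
By symmetry and the independence of $\Lambda_{n-1}$ and $Z_n$,
\[
\cov\Big\{\varphi(\Lambda_n),\sum_{i=1}^nt(Z_i)\Big\}=n\,\cov\{Y,t(Z_n)\}\ge v/2-\lambda_n(v/n)^{1/2}.
\]
The sum has variance at most $v$. The Cauchy--Schwarz inequality thus gives
\[
[\var\{\varphi(\Lambda_n)\}]^{1/2}\ge v^{1/2}/2-\lambda_nn^{-1/2}\ge1/20-o(1).
\]
But $\varphi(\Lambda_n)$ is bounded and tends to zero in probability by \eqref{eq:contra}. This contradiction proves (ii).

\emph{Part (iii).} By \eqref{eq:bhj} and Lemma \ref{lem:upper}, with $b=(2\log n)^{1/2}$,
\begin{equation}\label{eq:tvn}
\dtv\{p_n^*,\Poi(\lambda_n)\}\le Ce^bb^{-4/3}V(b-1)+o(1).
\end{equation}
If $\chi>1$, this tends to zero by Lemma \ref{lem:laplace}. Conversely, if the distance tends to zero, then $(p_n^*-\lambda_n)/\lambda_n^a\to0$ in probability for all $a>1/2$. Part (ii) excludes this when $\chi<1$. \qed

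\subsection{Proof of Proposition \ref{prop:priors}}

(i) Here $\Sigma_p\Rightarrow Q$, where $Q$ is the point mass at $(\rho^{1/2},0,0,\dots)$, and $R=\rho<1$. Apply Theorem \ref{thm:limits} and \eqref{eq:mixed}.

(ii) For $j\ne k$, $(\sigma_{jk}+1)/2$ has a beta distribution with both parameters equal to $\zeta+p/2-1$ \citep{LKJ}. Hence $E(\sigma_{jk})=0$ and $E(\sigma_{jk}^2)=1/(2\zeta+p-1)$. By \eqref{eq:D}, $E(D)\le4/p$. Averaging \eqref{eq:two} over $\Sigma$ shows that the marginal law of $K_n$ is within $O(1/p)$ of $\Pi_{n,p}$. The same holds for its law under $\Sigma=I$.

(iii) For $\ell\in\mathbb R^H$, put $t=1+|\ell|^2$ and $h=t^{-1/2}\ell$. Then $\sigma_{jk}=\ip{h_j}{h_k}$ for $j\ne k$, and $\Sigma_p\Rightarrow Q$ almost surely as in the proof of Theorem \ref{thm:limits}(i). We have the identities
\[
1-R=\frac{|h-h'|^2}2+\frac1{2t}+\frac1{2t'},\qquad
\frac t{2\omega^2}+\frac{u^2}{8t}=\frac u{2\omega}+\frac{(t-\omega u/2)^2}{2\omega^2t}.
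\]
With constants depending on $H$ and $\omega$, they give
\[
V(u)=Ce^{-u/\omega}\iint e^{-u^2|h-h'|^2/8}k(t)k(t')\,d\ell\,d\ell',\qquad
k(t)=\exp\Big\{-\frac{(t-\omega u/2)^2}{2\omega^2t}\Big\}.
\]
In polar coordinates, the integral of $k(t)$ over the shell $\omega u/4\le t\le\omega u$ is $O(u^{(H-1)/2})$. Its integral over the complement is exponentially small in $u$. When $\ell$ and $\ell'$ both lie in the shell and $u$ is large, $|h|$ and $|h'|$ are at least $1/2$. Then $|h-h'|$ is at least half the distance between $\ell/|\ell|$ and $\ell'/|\ell'|$. The average of $e^{-u^2|h-h'|^2/8}$ over directions is therefore $O(u^{1-H})$. So the double integral is bounded, and $V(u)=O(e^{-u/\omega})$.

For a lower bound, restrict $\ell$ and $\ell'$ to a ball of radius $1/u$ around a point with $t=\omega u/2$. The map $\ell\mapsto h$ is 1-Lipschitz, so the integrand is bounded away from zero there. Thus $V(u)\ge cu^{-2H}e^{-u/\omega}$ for large $u$.

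Lemma \ref{lem:laplace} now gives $\chi=\omega^{-2}$. If $\omega\le1$, the right side of \eqref{eq:tvn} tends to zero. If $\omega>1$, then $\chi<1$, and Theorem \ref{thm:growth}(iii) shows that the distance does not tend to zero. \qed

\end{document}
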